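# How Much Unimodality Tightens Sharp Binomial Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the first $m$ binomial moments of the number $\nu$ of occurring events are known. Let $\delta$ be the largest of the resulting sharp upper bounds for the probabilities $P(\nu=r)$; the sharp bounds for $P(\nu\ge r)$ are then $O(\delta)$ apart. We prove two estimates for the case where the distribution of $\nu$ is also known to be unimodal, with known or unknown mode. The distribution is determined within $O(\delta\log(e/\delta))$ in total variation. The sharp bounds for $P(\nu\ge r)$ are $O(\delta^2\log(e/\delta))$ apart on average, where $r$ is drawn from the distribution of $\nu$. The constants are absolute, both orders are best possible, and the averaging cannot be omitted. We obtain the same estimates for unimodal densities and give an application to $m$-wise independent events.

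**AMS subject classifications:** 60E15, 90C05, 44A60, 90B25.

**Key words:** Binomial moment problem, discrete unimodality, Chebyshev–Markov–Stieltjes inequalities, total variation, limited independence.

## 1. Introduction

Consider events $A_1,\dots,A_n$ and let $\nu$ count those that occur. Their binomial moments are $S_0=1$ and

$$S_k=\sum_{i_1<\dots<i_k}P(A_{i_1}\cdots A_{i_k})=E\binom{\nu}{k},\qquad k=1,\dots,n .$$

If only $S_1,\dots,S_m$ are available, $1\le m<n$, then the distribution of $\nu$ is an unknown solution of the system

$$\sum_{i=0}^n\binom ik q_i=S_k,\quad k=0,\dots,m,\qquad q_0,\dots,q_n\ge0. \tag{1.1}$$

The best possible, or sharp, bounds for the probability that $\nu$ lies in a set $I$ are the minimum and maximum of $\sum_{i\in I}q_i$ subject to (1.1). Their accuracy is measured by

$$\delta=\max\{q_r:\ q\text{ satisfies (1.1)},\ 0\le r\le n\}. \tag{1.2}$$

Indeed, the sharp bounds for $P(\nu\ge r)$ differ by at most $12\delta$. This is a lattice form of the Chebyshev–Markov–Stieltjes inequalities (see Section 2). Conversely, if some solution has all components at most $\delta/2$, then the bounds differ by at least $\delta/4$ for some $r$.

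Suppose now that the distribution is also known to be unimodal, so that

$$q_0\le\dots\le q_M,\qquad q_M\ge\dots\ge q_n \tag{1.3}$$

for some $M$. Over all unimodal solutions of (1.1), let $l_r$ be the minimum of $q_r$, and let $w_r$ be the difference between the maximum and the minimum of $q_r+\dots+q_n$. We leave $M$ free; prescribing it can only increase $l_r$ and decrease $w_r$.

The problem without (1.3) was studied by Prékopa [15, 16] and by Boros and Prékopa [4]. Condition (1.3) was brought into it by Subasi, Subasi and Prékopa [19]. Prékopa, Subasi and Subasi [17] described the dual feasible bases of a relaxation and derived formulas for the union of the events, with $m\le4$. In examples with $n=10$ they observed that the bounds become much tighter. Continuous versions go back to Johnson and Rogers [11] and Mallows [12]. Popescu [14] treats them by semidefinite programming, and Chen et al. [5] consider nonconvex shape constraints. These works describe or compute the optimum.

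Monotonicity has also long been used to strengthen approximations. For regular weight functions this is done in one-sided approximation and Tauberian remainder theory [8, 9]. Bender [2] used unimodality to pass from central to local limit theorems. For a smooth limit, his differencing argument turns an error $\delta$ in the distribution function into a relative error of order $\sqrt\delta$ in the individual probabilities. We know of no earlier estimate that gives the order of the gain from unimodality for arbitrary moments.

The purpose of this paper is to determine that order. We prove that there is an absolute constant $C$ such that, whenever $p$ is a unimodal solution of (1.1),

$$\sum_{r=0}^n l_r\ \ge\ 1-C\delta\log\frac e\delta, \tag{1.4}$$

$$\sum_{r=0}^n p_rw_r\ \le\ C\delta^2\log\frac e\delta. \tag{1.5}$$

By (1.4), every probability $P(\nu\in I)$ lies within $C\delta\log(e/\delta)$ of $\sum_{r\in I}l_r$. Thus the accuracy that the moments alone give for intervals extends, up to a logarithm, to all sets. Without unimodality the sum of the sharp lower bounds can be close to $0$, however small $\delta$ is. By (1.5), the error for a typical $r$ is squared, again up to a logarithm. No smoothness or tail condition is imposed, and no relation among $\delta$, $m$ and $n$ is assumed.

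The logarithm is necessary in both inequalities. The averaging in (1.5) is necessary too, since an individual $w_r$ can have order $\delta$. Our estimates give no gain for the union ($r=1$) by itself, and we have not tried to make the constants small.

The paper is organized as follows. Section 2 collects the facts we need about (1.1). In Section 3 we bound $l_r$ and $w_r$ for a single $r$, and in Section 4 we prove (1.4) and (1.5). Section 5 treats continuous distributions. Section 6 contains an application in reliability. The examples of Section 7 show that (1.4) and (1.5) are best possible. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2. Basic solutions of the problem without unimodality

We start from the structure of the dual feasible bases, and recall the short proof.

**Theorem 2.1.** [16] *System (1.1) has a solution $p^*$ with at most $m+1$ positive components that is concentrated on $s=\lfloor m/2\rfloor+1$ disjoint pairs of consecutive integers. The pair $\{-1,0\}$ is allowed.*

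*Proof.* Minimize $\sum_i\binom i{m+1}q_i$ subject to (1.1), and take a primal and dual feasible basis. The reduced cost of $q_i$ is a polynomial in $i$ of degree $m+1$, with positive leading coefficient, that vanishes at the basic subscripts. Since it is nonnegative, an even number of basic subscripts lies above each nonbasic one. Pairing the basic subscripts from the top gives pairs of consecutive integers, with $0$ left over if $m$ is even. ∎

We call the pairs *blocks* and write them as $B_j=\{a_j,a_j+1\}$, where $a_1<\dots<a_s$. A probability distribution on $\mathbb Z$ is *admissible* if its moments of orders up to $2s-2$ exist and equal those of $p^*$. Every solution of (1.1) is admissible, because $2s-2\le m$. The arguments of Sections 2–4 use only that $p^*$ is concentrated on $s$ blocks and that $p^*_x\le\delta\le1$ for all $x$.

We write $F_q(t)=\sum_{x\le t}q_x$ and $\langle P,q\rangle=\sum_xP(x)q_x$. The polynomials

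$$\omega_j(x)=(x-a_j)(x-a_j-1)$$

are nonnegative on $\mathbb Z$.

The next theorem is a form of the Chebyshev–Markov–Stieltjes inequalities. The construction in its proof is a polynomial analogue of one used by Holt and Vaaler [10].

**Theorem 2.2.** *Let $p,q$ be admissible and $t\in\mathbb Z$. Let $W$ be a polynomial of degree at most $2s-2$ that has only real zeros, is nonnegative on $\mathbb Z$, and satisfies $W(t)=1$. Then*

$$|F_p(t)-F_q(t)|\le\sum_xW(x)(p_x-q_x)_+ .$$

*Proof.* We may assume $t=0$. Then $W$ is a product of factors of two kinds, $1+x/\alpha$ and $1-x/\beta$, with $\alpha,\beta>0$. Repeated use of

$$\frac1{(1+x/\alpha)(1-x/\beta)}=\frac{\beta}{\alpha+\beta}\cdot\frac1{1+x/\alpha}+\frac{\alpha}{\alpha+\beta}\cdot\frac1{1-x/\beta}$$

gives $1/W=\lambda R_1+(1-\lambda)R_2$ with $0\le\lambda\le1$. Here $R_i$ is a convex combination of reciprocals of subproducts of $W$ containing only factors of the $i$th kind. Hence $0\le R_1\le1$ for $x\ge0$, and $0\le R_2\le1$ for $x\le0$.

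The function $P=\lambda W(R_1-1)$ is a polynomial of degree at most $2s-2$. The difference $\mathbf 1_{\{x\le0\}}-P$ equals $\lambda W(1-R_1)$ for $x>0$, and $W(\lambda+(1-\lambda)R_2)$ for $x\le0$. So it lies between $0$ and $W$ on $\mathbb Z$. Summing it against $p-q$, we obtain

$$-\sum_x W(x)(q_x-p_x)_+\le F_p(0)-F_q(0)\le\sum_x W(x)(p_x-q_x)_+ .$$

The two sums are equal, since $\langle W,p\rangle=\langle W,q\rangle$. ∎

Let $V_j$ be the multiple of $\prod_{i\ne j}\omega_i$ whose maximum on $B_j$ is $1$, and let this maximum be attained at $t_j$. For admissible $p$ we have $\langle V_j,p\rangle=\langle V_j,p^*\rangle\le2\delta$. By Theorem 2.2, $|F_p(t_j)-F_{p^*}(t_j)|\le2\delta$. The function $F_{p^*}$ increases by at most $4\delta$ between consecutive points $t_j$, before the first, and after the last. Therefore

$$|F_p(t)-F_{p^*}(t)|\le6\delta\quad\text{for all }t. \tag{2.1}$$

In particular,

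$$\sum_{x\in I}p_x\le(2k+12)\delta\quad\text{if the interval }I\text{ meets at most }k\text{ blocks}. \tag{2.2}$$

## 3. Bounds for a single value of $r$

Fix an admissible unimodal distribution $p$. For $\theta>0$ the set $L_\theta=\{x:p_x>\theta\}$ is a finite interval of integers. Divide $\mathbb Z$ into the *cells*

$$(-\infty,a_1),\ [a_1,a_2),\ \dots,\ [a_s,\infty),$$

and let $H(\theta)$ be the largest number of points of $L_\theta$ in one cell. The function $H$ is nonincreasing, and by (2.2),

$$\theta H(\theta)\le14\delta. \tag{3.1}$$

A *cut* of $L_\theta$ is a half-integer with exactly one of its two integer neighbors in $L_\theta$. Let $d_\theta(r)$ be the distance from $r$ to the nearest cut, with $d_\theta(r)=\infty$ if $L_\theta$ is empty. For $p_r>0$ define

$$h_r=6H(p_r/2),\qquad \gamma_r=\frac1{p_r}\int_0^{2p_r}\Big(1+\frac{d_\theta(r)}{h_r}\Big)^{-2}d\theta . \tag{3.2}$$

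Thus $\gamma_r$ measures the relative variation of $p$ near $r$, on the scale of the distances between blocks. We set $\gamma_r=0$ if $p_r=0$. By (3.1), $h_rp_r\le168\delta$.

**Theorem 3.1.** *Let $p$ be admissible and unimodal, and let $p_r>0$. Then every admissible unimodal $q$, whatever its mode, satisfies*

$$q_r\ge(1-72\gamma_r)p_r,\qquad |F_p(r-1)-F_q(r-1)|\le C\delta\gamma_r .$$

*Proof.* If $p^*(B_j)=0$ for some $j$, then $\langle V_j,p\rangle=\langle V_j,q\rangle=0$. Both distributions are then concentrated on the $2s-2$ points of the other blocks, and their moments force $p=q$. So we assume that $p^*(B_j)>0$ for all $j$.

Write $h=h_r$ and $\kappa(x)=(1+|x-r|/h)^{-2}$. On the support of $p$ put $\varphi(x)=(1-q_x/p_x)_+$, and let $b=\sup\kappa\varphi\le1$. Then

$$(p_x-q_x)_+\le b\,p_x/\kappa(x)\quad\text{for all }x\in\mathbb Z. \tag{3.3}$$

Call $x$ *regular* if each of the intervals $[x-3h/2,\,x-h/2]$ and $[x+h/2,\,x+3h/2]$ contains at least three blocks. For $p_x>0$ put

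$$\rho(x)=\max_{|z-x|\le2h}(1-p_z/p_x)$$

if $x$ is regular, and $\rho(x)=1$ otherwise.

**Step 1.** We prove that $b\le4\sup\kappa\rho$.

Let $x$ satisfy $\varphi(x)>\rho(x)$. Then $\rho(x)<1$, so $x$ is regular. Since $q$ is unimodal, $q_z\le q_x$ holds either for all $z\ge x$ or for all $z\le x$. The two cases are symmetric, and we treat the first. Put $u=x+h$. For $|z-u|\le h$ we have $q_z/p_z\le(1-\varphi(x))/(1-\rho(x))$, and hence

$$p_z-q_z\ge(\varphi(x)-\rho(x))\,p_z. \tag{3.4}$$

Choose three blocks in $[u-h/2,u+h/2]$. Let $W$ be the product of the $\omega_j$ over all other blocks, normalized by $\langle W,p^*\rangle=1$. Its degree is $2s-6$, so comparison with $p^*$ gives

$$\langle W,p\rangle=1,\qquad\langle (z-u)^2W,p\rangle\le\frac{h^2}4,\qquad\langle (z-u)^4W,p\rangle\le\frac{h^4}{16}.$$

Let $R(z)=(h^2-(z-u)^2)W(z)$. From $\langle R,p\rangle=\langle R,q\rangle$ we get

$$\sum_{|z-u|\le h}R(z)(p_z-q_z)=\sum_{|z-u|>h}|R(z)|(p_z-q_z). \tag{3.5}$$

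By (3.4), the left side is at least

$$(\varphi(x)-\rho(x))\langle R,p\rangle\ge\tfrac34h^2(\varphi(x)-\rho(x)).$$

For $|z-u|>h$ we have $|R(z)|\le(z-u)^2W(z)$ and

$$\frac{\kappa(x)}{\kappa(z)}\le\Big(1+\frac{|z-x|}h\Big)^2\le\frac{9(z-u)^2}{h^2}.$$

By (3.3), the right side of (3.5) is therefore at most $9bh^2/(16\kappa(x))$. It follows that

$$\kappa(x)\varphi(x)\le\kappa(x)\rho(x)+\tfrac34b .$$

This also holds when $\varphi(x)\le\rho(x)$. Taking the supremum completes the step.

**Step 2.** We prove that $\kappa(x)\rho(x)\le18\gamma_r$ whenever $p_x>0$.

Let $I$ be the set of integers within distance $|x-r|+2h$ of $r$, and put

$$\mu=\min\{\max_Ip,\,2p_r\}-\min_Ip .$$

We claim that $\rho(x)\le2\mu/p_r$. This is clear if $\mu\ge p_r/2$. Otherwise $p_r/2<p_z<3p_r/2$ on $I$, so $I\subset L_{p_r/2}$. Any $h+1$ consecutive points of $I$ then meet at least five cells, and thus contain three blocks. Hence $x$ is regular and $\rho(x)\le\mu/p_x\le2\mu/p_r$.

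If $\min_Ip<\theta<\max_Ip$, then $d_\theta(r)\le|x-r|+2h$, which implies

$$\kappa(x)\le9(1+d_\theta(r)/h)^{-2}.$$

Integrating over those of these $\theta$ that lie below $2p_r$ gives $\mu\kappa(x)\le9p_r\gamma_r$. This completes the step.

Steps 1 and 2 show that $b\le72\gamma_r$. The first assertion now follows from (3.3) with $x=r$.

**Step 3.** We estimate $\Psi=F_p-F_q$ at $r-1$.

By (2.1), $|\Psi|\le12\delta$, so we may assume $\gamma_r<1/18$. Then $\rho(r)<1$, so $r$ is regular. Moreover, $p_z\le2p_r$ for $|z-r|\le3h/2$. Otherwise $d_\theta(r)\le3h/2$ for all $\theta\in(p_r,2p_r)$, which would give $\gamma_r\ge4/25$.

Choose three blocks in $[r+h/2,r+3h/2]$. Let $W$ be the product of the other $\omega_j$, now normalized to have maximum $1$ on the three blocks, attained at $t^+$. By Theorem 2.2 and (3.3),

$$|\Psi(t^+)|\le2b\,\Big\langle\Big(1+\frac{(z-r)^2}{h^2}\Big)W,\,p\Big\rangle\le2b\cdot\frac{13}4\cdot6\delta ,$$

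where the last inequality is obtained by replacing $p$ with $p^*$. In the same way we find $t^-\in[r-3h/2,r-h/2]$ with $|\Psi(t^-)|\le39b\delta$. Finally, (3.3) gives

$$\sum_{t^-<z\le t^+}(p_z-q_z)_+\le3h\cdot2p_r\cdot\frac{25}4\,b\le Cb\delta .$$

Consequently $\Psi(t^+)-Cb\delta\le\Psi(r-1)\le\Psi(t^-)+Cb\delta$, and the theorem follows. ∎

When $p$ varies slowly, the theorem gives explicit bounds with neither a logarithm nor an average.

**Corollary 3.2.** *Let $p$ be a unimodal solution of (1.1), extended by zero to $\mathbb Z$, and put $\Delta=\max_x|p_{x+1}-p_x|$. If $p_r>0$, then*

$$l_r\ge\Big(1-\frac{C\Delta\,\delta}{p_r^2}\Big)p_r,\qquad w_r\le\frac{C\Delta\,\delta^2}{p_r^2}.$$

*Proof.* The integer $x$ just beyond the nearest cut satisfies $|x-r|\le2d_\theta(r)$ and $|p_x-p_r|\ge|\theta-p_r|$. Hence $d_\theta(r)\ge|\theta-p_r|/(2\Delta)$. By (3.2), $\gamma_r\le4\Delta h_r/p_r\le C\Delta\delta/p_r^2$. Now apply Theorem 3.1. ∎

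## 4. Bounds for all values of $r$

**Theorem 4.1.** *Every admissible unimodal distribution $p$ satisfies*

$$\sum_rp_r\gamma_r\le C\delta\log\frac e\delta. \tag{4.1}$$

*Consequently, (1.4) and (1.5) hold for every unimodal solution $p$ of (1.1).*

*Proof.* The numbers $\gamma_r$ do not depend on $q$. Theorem 3.1 therefore gives $l_r\ge(1-72\gamma_r)p_r$ and $p_rw_r\le C\delta p_r\gamma_r$, and it suffices to prove (4.1).

If $\theta<2p_r$, then $h_r\le6H(\theta/4)$. The set $L_\theta$ has at most two cuts. For a half-integer $v$ and any $h>0$, convexity gives $\sum_r(1+|r-v|/h)^{-2}\le2h$. Interchanging summation and integration, we obtain

$$\sum_rp_r\gamma_r\le24\int_0^\infty H(\theta/4)\,d\theta=96\int_0^\infty H(\theta)\,d\theta. \tag{4.2}$$

Inequality (3.1) alone does not bound this integral, because $p$ may take values on arbitrarily many scales. We need to know that a long cell and a very short cell cannot occur together in one level set.

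**Lemma.** *If $L_\theta$ contains $B_j$ and $B_{j+1}$, and $\ell=a_{j+1}-a_j$, then $\theta H(\theta)\le C(\theta\ell)^{1/14}$.*

*Proof of the Lemma.* Write $H=H(\theta)$ and $\varepsilon=\theta H\le1$. We must show that $\ell\ge c\,\varepsilon^{13}H$. Since $\ell\ge1$, we may assume $H\ge C_1\varepsilon^{-6}$, where $C_1$ is a sufficiently large absolute constant.

Take $H$ consecutive points of $L_\theta$ in one cell and discard the first two. The rest span a real interval $J$ of length $H-3$ that meets no block. Let $J'$ be its middle half.

**Step 1.** We construct a polynomial $T$ of degree at most $2s-2$, with only real zeros, such that

$$T\ge0\text{ on }\mathbb Z,\qquad T\ge1\text{ on }J,\qquad T\le1\text{ on all blocks}.$$

This is a lattice version of a lemma of Erdős and Turán [7] on adjacent Lagrange polynomials. If $J$ lies before the first block or after the last, take $T=V_1$ or $T=V_s$, respectively.

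Otherwise $J\subset(a_i+1,a_{i+1})$ for some $i$. Put $W=\prod_{k\ne i,i+1}\omega_k$. By symmetry we may assume $W(a_i+1)\ge W(a_{i+1})$. In the case of equality, let $Q=1$. In the other case consider

$$Q(x)=(x-v)(x-\min\{v,a_i\}),\qquad v<a_i+1,$$

which is nonnegative on $\mathbb Z$. The ratio $Q(a_i+1)/Q(a_{i+1})$ is continuous in $v$. It tends to $1$ as $v\to-\infty$ and to $0$ as $v\to a_i+1$.

Thus, in both cases, we can choose $Q$ so that a multiple $T$ of $WQ$ equals $1$ at both $a_i+1$ and $a_{i+1}$. The function $\log T$ is concave on the maximal zero-free interval containing these points. So $T\ge1$ between them and $T\le1$ on the rest of that interval. The interval contains $a_{i+1}+1$, and it contains $a_i$ unless $T(a_i)=0$. On the other blocks $T$ vanishes. Hence $T$ has the required properties.

Put $V=V_j$. Comparison with $p^*$ gives $\langle T,p\rangle\le1$ and $\langle V,p\rangle\le1$. Therefore

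$$\sum_{x\in L_\theta}T(x)\le\frac H\varepsilon,\qquad\sum_{x\in L_\theta}V(x)\le\frac H\varepsilon,\qquad|L_\theta|\le\frac H\varepsilon. \tag{4.3}$$

**Step 2.** We show that, on $J'$,

$$|(\log V)'|\le\frac C{\varepsilon H},\qquad|(\log V)''|\le\frac C{\varepsilon H^2}. \tag{4.4}$$

Let $\Lambda$ be the maximum on $J$ of the nonnegative concave function $\log T$. Then $\log T\ge\Lambda/2$ on a subinterval of half the length of $J$, which contains at least $H/3$ integers. By (4.3), $e^{\Lambda/2}\le3/\varepsilon$, so $\Lambda\le6/\varepsilon$.

Concavity now gives $|(\log T)'|\le C/(\varepsilon H)$ on $J'$. By the mean value theorem, $|(\log T)''|\le C/(\varepsilon H^2)$ at some point of $J'$. We have

$$|(\log T)''(x)|=\sum_\zeta(x-\zeta)^{-2},$$

where the zeros $\zeta$ of $T$ all lie outside $J$. This sum varies by a factor of at most $9$ on $J'$. So (4.4) holds with $T$ in place of $V$.

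Up to a constant factor, $V$ is obtained from $T$ by inserting and removing a bounded number of linear factors with real zeros outside $J$. Each changes the two logarithmic derivatives on $J'$ by at most $C/H$ and $C/H^2$, respectively. This proves (4.4).

**Step 3.** We approximate $V$ on $L_\theta$ by a polynomial whose degree depends only on $\varepsilon$.

By (4.3), there is an integer $y\in J'$ with $V(y)\le3/\varepsilon$. Apply the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ to each linear factor of $V(y+z)/V(y)$. For complex $z$ with $|z|\le2H/\varepsilon$, we get from (4.4)

$$|V(y+z)|\le V(y)\exp\Big(|z|\,|(\log V)'(y)|+\frac{|z|^2}2|(\log V)''(y)|\Big)\le\exp(C\varepsilon^{-3}).$$

All points of $L_\theta$ lie within distance $H/\varepsilon$ of $y$. By Cauchy's estimates, for some integer $D$ with $1\le D\le C\varepsilon^{-3}$, the Taylor polynomial $\tilde V$ of $V$ at $y$ of order $D$ satisfies $|V-\tilde V|\le1/4$ on $L_\theta$. In particular, $\sum_{L_\theta}|\tilde V|\le2H/\varepsilon$.

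**Step 4.** Let $N$ be the length of the real interval spanned by $L_\theta$, and let $K$ be the maximum of $|\tilde V|$ on it. By the choice of $C_1$, we have $N\ge H/2\ge8D^2$.

Markov's inequality gives $|\tilde V'|\le2D^2K/N$ on this interval. Hence $|\tilde V|\ge K/2$ on a subinterval of length $N/(4D^2)$, which contains at least $N/(8D^2)$ integers. It follows that $K\le64D^2/\varepsilon$. Since $V(t_j)=1$ and $V(a_{j+1})=0$,

$$\frac12\le|\tilde V(t_j)-\tilde V(a_{j+1})|\le\frac{2D^2K\ell}{N}\le\frac{C\ell}{\varepsilon^{13}H}.$$

The Lemma is proved.

We return to the proof of the theorem. Put

$$\theta_0=\max_{j<s}\ \min\{p_x:a_j\le x\le a_{j+1}+1\},$$

with $\theta_0=0$ if $s=1$. The interval $\{x:p_x>\theta_0\}$ contains no two consecutive blocks, so it meets at most three. By (2.2),

$$\int_{\theta_0}^\infty H(\theta)\,d\theta\le\int_{\theta_0}^\infty|L_\theta|\,d\theta=\sum_x(p_x-\theta_0)_+\le18\delta .$$

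For $0<\theta<\theta_0$, apply the Lemma to the maximizing $j$, for which $\ell\theta_0\le1$. Together with (3.1) this gives

$$\int_0^{\theta_0}H(\theta)\,d\theta\le\int_0^1\min\{14\delta,\,Cu^{1/14}\}\,\frac{du}u\le C\delta\log\frac e\delta .$$

Now (4.1) follows from (4.2). ∎

## 5. Bounds for continuous distributions

Let $m\ge2$, and let $F$ be a distribution function with finite $m$th absolute moment. Its Christoffel function is

$$\lambda(x)=\inf\Big\{\int P\,dF:\ \deg P\le m,\ P\ge0\text{ on }\mathbb R,\ P(x)=1\Big\}.$$

The Chebyshev–Markov–Stieltjes inequalities give $|F(x)-G(x)|\le\lambda(x)$ for every $G$ with the same first $m$ moments [8]. Under unimodality they can be strengthened as follows.

**Theorem 5.1.** *Suppose that $F$ has a unimodal density, and put $\delta=\sup_x\lambda(x)$. Let $G$ range over the distribution functions that have unimodal densities and the same first $m$ moments as $F$. Then*

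$$\sup_Gd_{TV}(F,G)\le C\delta\log\frac e\delta,\qquad\int\sup_G|F(x)-G(x)|\,dF(x)\le C\delta^2\log\frac e\delta .$$

*Proof.* Let $X$ have distribution $F$ or one of the $G$, and put

$$X_N=\lfloor NX+U_1+\dots+U_m\rfloor,$$

where $X,U_0,\dots,U_m$ are independent and the $U_i$ are uniform on $[0,1]$. Then $P(X_N=r)$ is the value at $r+1$ of the continuous density of $NX+U_0+\dots+U_m$. Convolution with a uniform density preserves unimodality, so $X_N$ is unimodal.

The density $B$ of $U_0+\dots+U_m$ is a cardinal B-spline. For $k\le m$, the sum $\sum_rr^kB(r+1-x)$ is a polynomial of degree $k$ in $x$ [18]. Hence the first $m$ moments of $X_N$ are the same for $F$ and all $G$.

By Tchakaloff's theorem [1], some distribution on finitely many integers has these moments. Theorem 2.1, after a translation, provides a distribution $p^*$ with the same $m$ moments, for which all the distributions of the $X_N$ are admissible. Let $\delta_N$ be its largest probability, attained at $r_N$.

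We claim that $\limsup\delta_N\le\delta$. Since $\delta_N\ge1/(m+1)$ and the second moments of $X_N/N$ are bounded, the sequence $r_N/N$ is bounded. Suppose it tends to $x$ along a subsequence. For every $P$ in the definition of $\lambda(x)$,

$$\delta_NP(r_N/N)\le E\,P(X_N/N)\to\int P\,dF .$$

This proves the claim.

Apply Theorems 3.1 and 4.1 with $\delta_N$, and let $N\to\infty$. The first assertion follows from the lower semicontinuity of total variation under weak convergence. The distribution functions of $X_N/N$ converge uniformly, which gives the second assertion for any finite family of functions $G$. Monotone convergence, applied to a countable family that is dense in the uniform norm, completes the proof. ∎

## 6. Application in reliability

Let $A_i$ be the failure of component $i$ in a system that fails when at least $r$ components do. Suppose that any $m$ of the events are independent. Then $S_1,\dots,S_m$ are the same as under full independence.

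When all $P(A_i)=1/2$, $n$ is large and $r$ is near $n/2$, this determines the failure probability of the system within an error of order $m^{-1/2}$, up to logarithmic factors, and no better [3, 6]. Unimodality reduces the error to $O(1/m)$.

**Theorem 6.1.** *Let $A_1,\dots,A_n$ be $m$-wise independent, where $m\ge2$. Suppose that $\nu$ is unimodal and has variance $\sigma^2\ge m$. Let $p$ be the distribution of $\nu$ for fully independent events with the same probabilities. Then*

$$\sum_r|P(\nu=r)-p_r|\le\frac{C\log m}{\sqrt m}.$$

*Moreover, for every $K>0$ there is a constant $C_K$, depending only on $K$, such that*

$$\Big|P(\nu\ge r)-\sum_{i\ge r}p_i\Big|\le\frac{C_K}m\qquad\text{whenever }|r-S_1|\le K\sigma .$$

*Proof.* The distribution $p$ is logconcave, hence unimodal. Its characteristic function is bounded in modulus by $\exp(-2\sigma^2\sin^2(t/2))$. Fourier inversion gives $\max p\le C/\sigma$ and $\Delta\le C/\sigma^2$.

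By the local limit theorem (see [13]), $\sigma p_r$ differs by at most $C/\sigma$ from the standard normal density at $(r-S_1)/\sigma$. So $\Delta/p_r^2\le C_K$ in the stated range, unless $\sigma$ is bounded in terms of $K$. In that case $m$ is bounded too, and the second assertion is trivial. By (1.4) and Corollary 3.2, it remains to show that $\delta\le C/\sqrt m$.

Let $k=\lfloor m/2\rfloor$, and let $Z=(\nu-S_1)/\sigma$, with expectations taken under $p$. Bernstein's inequality gives $EZ^{2k}\le(Ck)^k$. Take a solution $q$ of (1.1), any $r$, and $z_0=(r-S_1)/\sigma$. If $|z_0|\ge m^{1/4}$, then $q_r\le m^{-1/2}$ by Chebyshev's inequality.

Otherwise put

$$g(z)=\frac{\sin a(z-z_0)}{a(z-z_0)},\qquad a=c\sqrt k,$$

and let $Q$ be the Taylor polynomial of $g$ at $0$ of order $k-1$. Then $|g(z)-Q(z)|\le(a|z|)^k/k!$. For small $c$ this gives $Q(z_0)\ge1/2$ and $E(g(Z)-Q(Z))^2\le2^{-k}$. The bound on $\max p$ gives $Eg(Z)^2\le C(1/\sigma+1/a)$. Since $Q^2$ has degree at most $m$,

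$$q_r\le4E\,Q(Z)^2\le C/\sqrt m .\qquad∎$$

## 7. Examples

**Example 1.** We first show what happens without unimodality. Let $p$ solve (1.1), with $\max p\le1/(4(m+2))$. Since $p^*$ has at most $m+1$ positive components, the sharp lower bounds for the probabilities $P(\nu=r)$ have sum at most $(m+1)\max p$.

The function $F_{p^*}$ takes at most $m+2$ values. The $r$ for which $F_p(r-1)$ lies within $\eta$ of a given value have total probability at most $2\eta+\max p$. Take $\eta=1/(8(m+2))$. Then $|F_p(r-1)-F_{p^*}(r-1)|>\eta$ with probability at least $1/2$. So the average distance between the sharp bounds for $P(\nu\ge r)$ is at least $1/(16(m+2))$.

**Example 2.** We show that for every $m\ge2$ and all sufficiently large $n$ there are moments, and a nonincreasing solution $p$ of (1.1), such that $1/(m+1)\le\delta\le4/m$ and

$$1-\sum_rl_r\ge\frac{c\log m}m,\qquad\sum_rp_rw_r\ge\frac{c\log m}{m^2},\qquad\max_rw_r\ge\frac cm. \tag{7.1}$$

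This remains true if the mode $M=0$ is prescribed.

Put $N=m+3$, and parametrize $[0,1]$ by $x=\sin^2(t/2)$, $0\le t\le\pi$. Define $F(x)=\sqrt x$ and $G=F+U$, where

$$U=\frac{\eta}{N^2}\cos^4\frac t2\;Y(t),\qquad Y(t)=\sum_{j=N}^{2N-1}\sin jt=\frac{\sin\frac{Nt}2\,\sin\frac{(3N-1)t}2}{\sin\frac t2},$$

and $\eta>0$ is a small absolute constant. The function $U$ is a combination of the $\sin jt$ with $j>m$, while $x^k$ is a cosine polynomial of degree $k$. Hence $\int x^k\,dU=0$ for $k\le m$.

Summation by parts gives $|Y^{(k)}(t)|\le CN^k\min\{N,1/t\}$ for $k=0,1,2$. Therefore

$$\Big|\frac{dU}{dt}\Big|\le C\eta\cos^3\frac t2,\qquad\Big|\frac{d^2U}{dt^2}\Big|\le\frac{C\eta}t\cos^2\frac t2 .$$

Since $dx/dt=\sin(t/2)\cos(t/2)$, we get $|U''(x)|\le C\eta x^{-3/2}$ and $U'(1)=0$. Also $F''(x)=-x^{-3/2}/4$. For small $\eta$, then, $F$ and $G$ are distribution functions with decreasing densities and equal first $m$ moments.

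Consider the intervals $2\pi(j-1)/N\le t\le2\pi j/N$, where $1\le j\le N/4$. By the product formula for $Y$, the function $U$ vanishes at their ends, and $|U|\ge c/(Nj)$ on a fixed fraction of the $j$th interval. Since $dF=\frac12\cos(t/2)\,dt$, it follows that

$$d_{TV}(F,G)\ge\frac{c\log m}m,\qquad\int|F-G|\,dF\ge\frac{c\log m}{m^2},\qquad\max|F-G|\ge\frac cm. \tag{7.2}$$

Now put

$$p_r=\binom nr\int_0^1x^r(1-x)^{n-r}\,dF(x),$$

and define $q_r$ in the same way from $G$. Both distributions have the binomial moments $S_k=\binom nk\int x^k\,dF$ for $k\le m$. Both are nonincreasing. Indeed, $(n+1)p_r$ is the mean of a decreasing density under a beta distribution that increases stochastically with $r$, and the same holds for $q_r$.

As $n\to\infty$, the distribution functions of $\nu/n$ converge uniformly to $F$ and $G$. Thus (7.2) implies (7.1) for large $n$.

It remains to estimate $\delta$. Theorem 2.1 gives $\delta\ge1/(m+1)$. For the upper bound, let

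$$\Phi(t)=\Big(\frac{\sin((m+1)t/2)}{(m+1)\sin(t/2)}\Big)^2 .$$

For $0\le t_0\le\pi$, the function $\Phi(t-t_0)+\Phi(t+t_0)$ is a polynomial in $x$ of degree at most $m$. It is nonnegative on $[0,1]$, is at least $1$ at $\sin^2(t_0/2)$, and has integral at most $\pi/(m+1)$ with respect to $F$. Its coefficients are bounded uniformly in $t_0$. Taking its expectation at $x=\nu/n$, we obtain $\delta\le\pi/(m+1)+o(1)$ as $n\to\infty$.

In this example $\max p\to0$, so Example 1 applies as well. Unimodality reduces the average distance between the sharp bounds from the exact order $1/m$ to the exact order $(\log m)/m^2$.
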